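# The Shape of a Coverage Hole: Second-Order Error of Field Reconstruction from Random Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a bandlimited field is reconstructed from noisy samples taken by randomly placed sensors, the limiting mean square error (MSE) depends on a coverage hole only through its volume. We ask how the shape of the hole enters. We consider a periodic $d$-dimensional field with $n^d$ uncorrelated harmonics of equal power, a number of i.i.d. samples proportional to $n^d$, a fixed signal-to-noise ratio, and optimal linear filtering. For every bounded sampling density of bounded variation, we find the term of order $(\log n)/n$ in the MSE. It is an integral over the jumps of the density. For Lipschitz densities we find the term of order $1/n$, assuming a Poisson number of samples if $d=1$. These are counterparts, for random Vandermonde matrices, of the Widom and strong Szegő formulas. The role of the Toeplitz symbol is taken by the reciprocal of the error that a uniform network makes on a harmonic at the edge of the band. When the sensors are uniform outside a hole of finite perimeter, the correction is strictly negative and proportional to the $\ell^1$ perimeter of the hole.

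## I. Introduction

A sensor network seldom covers the whole region that it monitors. Lakes and buildings leave holes in the deployment, while fading and collisions thin out the samples that reach the sink. Nordio and Chiasserini [1] describe all these effects by the spatial density $f$ of the received samples. They show that, as the system grows, the MSE tends to an average of the errors of uniform networks.

That limit is unchanged when $f$ is rearranged. It cannot distinguish one lake from a thousand ponds of the same total area. We therefore ask at which order the geometry affects the error, and with what coefficient.

For sensors spread uniformly outside a hole of finite perimeter, the answer is

$$\mathrm{MSE}^{(n)}=\mathrm{MSE}_\infty-c\,P_1\,\frac{\log n}{n}+o\Big(\frac{\log n}{n}\Big),\qquad c>0 .$$

Here $n$ is the number of harmonics per dimension and $P_1$ is the $\ell^1$ perimeter of the hole. The signal-to-noise ratio (SNR) and the number of samples per harmonic are arbitrary but fixed. We obtain this from a formula for all bounded densities of bounded variation, and we give a companion formula for Lipschitz densities.

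One might try to compute $c$ by replacing the random sampling matrix with its mean, which is Toeplitz. This gives the wrong function of the SNR and of the sensor density, because the randomness at the scale of the sensor spacing does not average out. Our main finding is that its whole effect is carried by one quantity of the *uniform* network: the error on the harmonics at the edge of the band. For $d=1$, we express that quantity through the limiting spectral distribution (LSD).

Section II discusses earlier work, and Sections III and IV set up the model and the tools. Section V states the results, which Section VI applies to holes, fading and collisions. Section VII concludes, and the appendices contain the proofs.

## II. Related Work

The limiting moments of random Vandermonde matrices were found in [2] for uniform phases in $d$ dimensions, in [3] for continuous densities with $d=1$, and in [1] for general $d$. The existence of the LSD is studied in [4]. Boedihardjo and Dykema [5] computed the limits of individual diagonal entries in the square case with $d=1$, and our Lemma IV.1 is a routine extension of their result. The graph sums that occur in these moments also appear in the generalized Szegő theorem of Avram and Brown [6]. All these limits are of first order.

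For deterministic Toeplitz and Wiener–Hopf operators, the second order is classical. Smooth symbols obey the strong Szegő theorem [7]. Jumps produce a logarithm, as shown by Landau and Widom [8] and Basor [9] for $d=1$, and by Sobolev [10], who proved Widom's conjecture for $d\ge2$. Rough sets and rough test functions are treated in [11], [12] and the work cited there. In our setting, that theory concerns the mean of the sampling matrix.

The closest random problem that we know of is due to Roósz, Kovács and Iglói [13]. They study the entanglement entropy of a randomly thinned region of a free-fermion lattice. Using bounds, series expansions and numerics, they find a volume term with a correction of order $L^{d-1}\log L$. We are not aware of a proved formula for such a coefficient under random sampling.

Several ideas in our proofs are borrowed. Treating polynomials first and then using a uniform bound is the scheme of [8], [10]. Controlling a trace defect by a Frobenius norm goes back to Laptev and Safarov [14]. The splitting of a partition into indecomposable pieces is the one behind Boolean cumulants [15].

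## III. Network Model

We use the model of [1]. Let $N=n^d$ and, for $x\in\mathcal H=[-\frac12,\frac12)^d$, put

$$u_x=N^{-1/2}\big(e^{-2\pi i\ell\cdot x}\big)_{\ell\in\{0,\dots,n-1\}^d},\qquad\text{so that}\qquad N\int u_xu_x^*\,dx=I. \tag{1}$$

The field at $x$ is $u_x^*\mathbf a$, where the spectrum $\mathbf a$ is zero-mean and white. The field is periodic, so we regard $\mathcal H$ as a torus throughout.

The sink receives $m$ samples, at known i.i.d. positions $x_q$ with density $f$. They are corrupted by white noise uncorrelated with $\mathbf a$, and $\gamma>0$ is the SNR. The number $m$ is independent of the positions and satisfies

$$\mathbb E m=N/\beta+O(1),\qquad \operatorname{Var}m=O(N), \tag{2}$$

with $\beta>0$ fixed. Thus $m$ may be deterministic, Poisson, or binomial, as it is under independent losses.

Let $W=\sum_q u_{x_q}u_{x_q}^*$. In terms of the $d$-fold Vandermonde matrix of [1], $W=(m/N)\mathbf V\mathbf V^*$. We study

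$$\mathrm{MSE}^{(n)}=\frac1N\mathbb E\operatorname{Tr}(I+\gamma W)^{-1},\qquad \mathcal I^{(n)}=\frac1N\mathbb E\log\det(I+\gamma W).$$

The first is the normalized error of the linear minimum-MSE filter. The second is the mutual information per harmonic when field and noise are circular Gaussian. They are related by $\mathrm{MSE}^{(n)}=1-\gamma\partial_\gamma\mathcal I^{(n)}$.

We write $\rho=f/\beta$ for the local number of samples per harmonic, and $M=\sup\rho$.

## IV. Preliminaries

### A. Useful definitions

The Euclidean and Frobenius norms are both denoted by $\|\cdot\|$, and $\hat a(\kappa)$ is a Fourier coefficient. The symbol $\mathbb E_\sigma$ means that the samples form a Poisson process of intensity $N\sigma(x)\,dx$. The letter $r\ge0$ stands for a constant $\sigma$.

**Definition IV.1.** We consider two classes of densities. Each has a scale $\varepsilon_n$ and a quadratic form $\mathcal Q$ on Lipschitz functions $h$ on $[0,M]$.

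- *Case J: $f$ is bounded and has bounded variation on the torus.* Let $J$ be the jump set of $\rho$, with unit normal $\nu$, one-sided values $\rho^\pm$ and surface measure $d\mathsf A$ (counting measure if $d=1$). With $|\nu|_1=\sum_j|\nu_j|$, put
$$\varepsilon_n=\frac{\log n}{n},\qquad \mathcal Q(h)=\frac1{4\pi^2}\int_J\big(h(\rho^+)-h(\rho^-)\big)^2|\nu|_1\,d\mathsf A .$$

- *Case L: $f$ is Lipschitz on the torus.* Put $\varepsilon_n=1/n$ and
$$\mathcal Q(h)=\frac12\sum_{\kappa\in\mathbb Z^d}|\kappa|_1\,\widehat{h\circ\rho}(\kappa)\,\widehat{h\circ\rho}(-\kappa)=\sum_{j=1}^d\int_{\mathcal H}\int_0^1\frac{\big(h(\rho(x+t\mathbf e_j))-h(\rho(x))\big)^2}{8\sin^2\pi t}\,dt\,dx .$$

In both cases there is a positive measure $\Pi$ on $[0,M]^2$ such that

$$\mathcal Q(h)=\int\big(h(r)-h(r')\big)^2d\Pi,\qquad \int(r-r')^2d\Pi<\infty. \tag{3}$$

Let $\mu_r$ be the LSD of $W$ under $\mathbb E_r$. It is an average of laws attached to single harmonics.

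**Lemma IV.1.** *For $\zeta\in[0,1]^d$ there is a unique probability measure $\mu_{r,\zeta}$ on $[0,\infty)$ with moments*
$$m_p(r,\zeta)=\lim_{n\to\infty,\ \ell/n\to\zeta}\mathbb E_r(W^p)_{\ell\ell}.$$
*These moments are polynomials in $r$. The mean and the variance both equal $r$, and $\mu_r=\int\mu_{r,\zeta}\,d\zeta$.*

*Proof:* See Appendix A. ∎

**Definition IV.2.** For $\xi\in[0,1]^{d-1}$, the *edge function* is

$$\psi_\xi(r,\gamma)=-\log\int\frac{\mu_{r,(0,\xi)}(d\lambda)}{1+\gamma\lambda}.$$

Its formal power series in $\gamma$ is $\tilde\psi_\xi(r)=-\log\sum_{p\ge0}(-\gamma)^pm_p(r,(0,\xi))$.

Thus $e^{-\psi_\xi}$ is the limiting error of a uniform network on the harmonic at the boundary point $(0,\xi)$ of the band. Integrals in $\xi$ are over $[0,1]^{d-1}$, and are absent when $d=1$.

### B. Previous results

Put $\eta(r,\gamma)=\int(1+\gamma\lambda)^{-1}d\mu_r$ and $\mathcal C(r,\gamma)=\int\log(1+\gamma\lambda)\,d\mu_r$. The first-order formula of [1], and its analogue for the mutual information, read

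$$\mathrm{MSE}_\infty=\int\eta(\rho(x),\gamma)\,dx,\qquad \mathcal I_\infty=\int\mathcal C(\rho(x),\gamma)\,dx .$$

We use three further standard results.

*1) The strong Szegő theorem in Kac's form* [7]. For functions on the circle, let

$$\mathfrak q(b)=\frac12\sum_\kappa|\kappa|\hat b(\kappa)\hat b(-\kappa),\qquad \mathcal K(a_1,\dots,a_h)=\sum_{\kappa_1+\dots+\kappa_h=0}R(\kappa)\prod_i\hat a_i(\kappa_i),$$

where $R(\kappa)$ is the maximum minus the minimum of the partial sums $\kappa_1+\dots+\kappa_i$. Then, degree by degree in $A$,

$$\sum_{h\ge1}\frac1h\,\mathcal K(\underbrace{A,\dots,A}_{h})=\mathfrak q\big(\log(1-A)\big). \tag{4}$$

Each homogeneous term is continuous in the norm $\|A\|_2+\|A'\|_2$, so (4) extends from trigonometric polynomials to Lipschitz functions.

*2) Poisson calculus* [16, Chs. 4, 18, 19]. Let $\nabla_x\Phi$ be the change in a functional $\Phi$ when a sample is added at $x$. Besides the Mecke formula, we use

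$$\frac{d}{d\theta}\mathbb E_{\sigma+\theta h}\Phi=N\int h(x)\,\mathbb E_{\sigma+\theta h}\nabla_x\Phi\,dx \tag{5}$$

for $\Phi$ of polynomial growth in $m$. If $\Phi$ is a polynomial of degree at most $j$ in the entries of $W$, its chaos expansion stops at order $j$, and hence

$$N\int\sigma(x)\,\mathbb E_\sigma|\nabla_x\Phi|^2dx\le j\,\mathbb E_\sigma|\Phi|^2. \tag{6}$$

*3) Slicing* [17, Sec. 3.11]. Let $\rho_{j,x'}$ be the restriction of $\rho$ to the line in direction $\mathbf e_j$ with transverse coordinate $x'$. In Case J, the total variation of $\rho_{j,x'}$ is integrable in $x'$. Moreover, for symmetric $H\ge0$,

$$\int\sum_{\text{jumps of }\rho_{j,x'}}H(\rho_{j,x'}^+,\rho_{j,x'}^-)\,dx'=\int_JH(\rho^+,\rho^-)\,|\nu_j|\,d\mathsf A. \tag{7}$$

## V. Vandermonde Matrices beyond the Limiting Distribution

We begin with the moments.

**Theorem V.1.** *In Cases J and L, for every $p\ge1$,*
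$$\frac1N\mathbb E_\rho\operatorname{Tr}W^p=\iint\lambda^p\,\mu_{\rho(x)}(d\lambda)\,dx+\delta_p\,\varepsilon_n+o(\varepsilon_n),$$
*where the numbers $\delta_p$ are given by the identity of formal power series*
$$-\sum_{p\ge1}\frac{(-\gamma)^p}{p}\,\delta_p=\int\mathcal Q(\tilde\psi_\xi)\,d\xi. \tag{8}$$

*Proof:* See Appendix C. ∎

The eigenvalues of $W$ are not uniformly bounded, so we cannot simply sum (8), even for small $\gamma$. We need estimates that are uniform in $n$. Put

$$F_n(\sigma;\phi)=\frac1N\mathbb E_\sigma\operatorname{Tr}\phi(W),\qquad D_n(\sigma;\phi)=F_n(\sigma;\phi)-\int F_n(\sigma(x);\phi)\,dx,$$

$$\mathcal E_n(\sigma)=N\iint|\sigma(x)-\sigma(y)|^{3/2}\,|u_x^*u_y|^2\,dx\,dy .$$

The kernel $N|u_x^*u_y|^2$ is a product of Fejér kernels. Its absolute moments of orders $1$ and $3/2$ are $O(\log n/n)$ and $O(1/n)$. For $0\le\sigma\le M$ and $n\ge2$, it follows that

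$$\mathcal E_n(\sigma)\le C\,\mathrm{TV}(\sigma)\frac{\log n}{n},\qquad \mathcal E_n(\sigma)\le \frac{C\operatorname{Lip}(\sigma)^{3/2}}{n}, \tag{9}$$

where TV denotes total variation.

**Proposition V.1.** *Let $0\le\sigma\le M$ and $0\le r\le M$. With $C$ depending only on $M$ and $d$:*

- *(a) $|D_n(\sigma;e^{-s\lambda})|\le C|s|^2(1+|s|)^6\,\mathcal E_n(\sigma)$ for $\operatorname{Re}s\ge0$;*
- *(b) $|D_n(\sigma;\lambda^p)|\le C^p\,p!\,\mathcal E_n(\sigma)$ for $p\ge1$;*
- *(c) $|F_n(r;\phi)-\int\phi\,d\mu_r|\le C\|\phi''\|_\infty/n$ for bounded real $\phi\in C^2[0,\infty)$.*

*Proof:* See Appendix B. ∎

These bounds lead to the main result.

**Theorem V.2.** *Assume (2), and let $f$ be in Case J or Case L. In Case L with $d=1$, assume also that $m$ is Poisson with mean $N/\beta$. Then*
$$\Gamma(\gamma)=\int\mathcal Q\big(\psi_\xi(\cdot,\gamma)\big)\,d\xi$$
*is analytic on $(0,\infty)$ and, for all fixed $\beta,\gamma>0$,*
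$$\mathcal I^{(n)}=\mathcal I_\infty+\Gamma(\gamma)\,\varepsilon_n+o(\varepsilon_n),$$
$$\mathrm{MSE}^{(n)}=\mathrm{MSE}_\infty-\gamma\Gamma'(\gamma)\,\varepsilon_n+o(\varepsilon_n).$$

*Proof:* See Appendix D. ∎

The law at the band edge differs from the LSD. For $d=1$, the coefficient of $r^2$ in its fourth moment is $13/2$, against $20/3$ for $\mu_r$. The two are nevertheless linked.

**Theorem V.3.** *For all $d\ge1$ and $r,\gamma>0$,*
$$\int\psi_\xi(r,\gamma)\,d\xi=\mathcal C(r,\gamma)-r\,\partial_r\mathcal C(r,\gamma)+1-\eta(r,\gamma).$$

*Proof:* See Appendix D. ∎

For $d=1$, the second-order term is thus determined by $\rho$ and by the same family of LSDs that gives the first-order term.

**Corollary V.1.** *For $r,\gamma>0$,*
$$\log\Big(1+\frac{\gamma r}{1+\gamma}\Big)\le\psi_\xi(r,\gamma)<\log(1+\gamma r).$$
*Moreover, $\psi_\xi(r,\gamma)\sim\gamma r/(1+\gamma)$ as $r\to0$ with $\gamma$ fixed.*

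*Proof:* See Appendix E. ∎

**Remark V.1.** For the Toeplitz matrix $I+\gamma\,\mathbb E_\rho W$, the classical formulas have $\log(1+\gamma r)$ in place of $\psi_\xi$. By Corollary V.1, the two agree in the massively dense limit $r\to\infty$ with $\gamma r$ fixed. At any finite density, the classical formula strictly overestimates $\Gamma$ for a hole in a uniform network. As $r\to0$, it does so by a factor tending to $(1+\gamma)^2$.

For $d\ge2$, the logarithmic term is visible in a single deployment.

**Corollary V.2.** *In Case J, with $d\ge2$ and $m=N/\beta+O(1)$ deterministic,*
$$\frac{n}{\log n}\Big(\frac1N\operatorname{Tr}(I+\gamma W)^{-1}-\mathrm{MSE}_\infty\Big)\to-\gamma\Gamma'(\gamma)\quad\text{in probability.}$$

*Proof:* See Appendix E. ∎

## VI. Field Reconstruction with Holes and Losses

### A. Coverage holes

Let the sensors be uniform on a set $\mathcal A$ of finite perimeter, with $0<|\mathcal A|<1$. Put $r=1/(\beta|\mathcal A|)$, and let $P_1=\int|\nu|_1\,d\mathsf A$, the integral being over the reduced boundary of $\mathcal A$.

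**Corollary VI.1.** *Under (2), for fixed $\beta,\gamma>0$,*
$$\mathrm{MSE}^{(n)}=1-|\mathcal A|+|\mathcal A|\,\eta(r,\gamma)-c(r,\gamma)\,P_1\frac{\log n}{n}+o\Big(\frac{\log n}{n}\Big),$$
*where*
$$c(r,\gamma)=\frac1{2\pi^2}\int\psi_\xi(r,\gamma)\,\gamma\,\partial_\gamma\psi_\xi(r,\gamma)\,d\xi>0 .$$

*Proof:* See Appendix E. ∎

Of two holes with the same volume, the one with the larger $P_1$ therefore gives the smaller error for all large $n$. For holes in the interior of $\mathcal H$, this has three consequences.

- The Wulff inequality gives $P_1\ge2d(1-|\mathcal A|)^{(d-1)/d}$, with equality for a cube parallel to the axes. At this order, no hole is worse than that cube.
- Splitting a hole into $j$ equal, separated, scaled copies multiplies the correction by $j^{1/d}$.
- For a convex planar hole, $P_1$ is the perimeter of the bounding box. Turning a square hole by $45^\circ$ multiplies the correction by $\sqrt2$.

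### B. Fading channel

The fading model of [1] has $d=2$ and $f(x)\propto e^{-a\|x\|^2}$. This density matches on opposite sides of the square, so Case L applies. The error of the first-order formula is $-\gamma\Gamma'(\gamma)/n+o(1/n)$, with no logarithm. If the network also has a hole of finite perimeter, Case J applies. The logarithmic term then depends only on the rim of the hole and on the received density along it.

### C. Contention-based channel access

In the collision model of [1], $\rho$ equals a constant $r_i$ on each traffic area. Suppose that the areas have finite perimeter, and let $P_{ij}$ be the integral of $|\nu|_1$ over the common boundary of areas $i$ and $j$ on the torus. Then

$$\Gamma(\gamma)=\frac1{4\pi^2}\sum_{i<j}P_{ij}\int\big(\psi_\xi(r_i,\gamma)-\psi_\xi(r_j,\gamma)\big)^2d\xi .$$

The first order depends on the sizes of the areas, and the second on how they border each other.

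## VII. Conclusion

We found the term through which the geometry of a random deployment first affects the reconstruction error, for bounded densities of bounded variation and for Lipschitz densities. It has the classical Widom or Szegő form, with the band-edge error of a uniform network in place of the reciprocal symbol. Like the LSD, the edge law is specified by its moments, and we have no closed form for it. The results are asymptotic at fixed $\beta$ and $\gamma$, and we give no rate for the remainder.

## Appendix A. Proof of Lemma IV.1 and a Lattice-Point Estimate

Let $\omega$ be a partition of $\{1,\dots,p\}$ into $k$ blocks. Write $[i]$ for the block of $i$, and read indices modulo $p$. Form the graph whose vertices are the blocks and whose edge $i$ runs from $[i]$ to $[i+1]$. For $z\in\mathbb Z^p$ and a block $B$, put $(\partial z)_B=\sum_{i\in B}(z_{i-1}-z_i)$. The Mecke formula gives

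$$\mathbb E_\sigma(W^p)_{\ell_0\ell_0}=\sum_\omega N^{k-p}\sum_{\ell_1,\dots,\ell_{p-1}}\prod_B\hat\sigma\big((\partial\ell)_B\big). \tag{10}$$

The lattice $Z=\ker\partial$ of circulations has rank $g=p-k+1$ and contains $\mathbf 1=(1,\dots,1)$. Fix a spanning tree that avoids edge $0$. The values on the $g$ remaining edges are free coordinates on $Z$. Each tree value is a nonzero linear form in them, with coefficients $0,\pm1$.

In these coordinates, let $v(\omega)$ be the volume of the polytope of real circulations with values in $[0,1]$. Let $w_\omega(t)$ be the volume of its slice $z_0=t$, with $w_\omega=1$ if $g=1$. Then $0\le w_\omega\le1$ and $\int_0^1w_\omega=v(\omega)$.

Since $\mathbf 1\in Z$, each $z_i$ either equals $z_0$ identically or is nonconstant on the slices. Hence $w_\omega$ is Lipschitz on $[0,1]$ and, uniformly for $0\le\ell<n$,

$$\#\{z\in Z\cap[0,n-1]^p:\ z_0=\ell\}=n^{g-1}\big(w_\omega(\ell/n)+O(1/n)\big). \tag{11}$$

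By (10) and (11),

$$m_p(r,\zeta)=\sum_\omega r^k\prod_{j=1}^dw_\omega(\zeta_j). \tag{12}$$

These moments are dominated by those of a Poisson variable, for which

$$\sum_{p\ge0}\frac{s^p}{p!}\sum_\omega r^k=\exp\big(r(e^s-1)\big). \tag{13}$$

They therefore determine $\mu_{r,\zeta}$, which is the weak limit of the averaged spectral measures at the entry $\ell$. Formula (12) gives $m_1=r$ and $m_2=r+r^2$. Its integral over $\zeta$ is $\sum_\omega r^kv(\omega)^d$, the moment of $\mu_r$. This proves Lemma IV.1. ∎

Call two edges *equivalent* if every circulation takes the same value on them. For $0\le i<i'<p$, this happens exactly when $\{i+1,\dots,i'\}$ is a union of blocks. Indeed, in that case

$$z_i-z_{i'}=\sum_{B\subset\{i+1,\dots,i'\}}(\partial z)_B\qquad(z\in\mathbb Z^p). \tag{14}$$

Otherwise some block has an element $j$ inside the interval and an element $j'$ outside it. The indicator of the cyclic run of edges $j,\dots,j'-1$ is then a circulation that separates $i$ from $i'$.

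For a class $S$, define $w_S$ like $w_\omega$, with an edge of $S$ in place of edge $0$. For $\kappa\in\mathbb Z^k$ with zero sum, choose $b\in\mathbb Z^p$ supported on the tree with $\partial b=\kappa$, so that $|b_i|\le|\kappa|_1$. Put

$$R_S(\kappa)=\max_Sb-\min_Sb,\qquad \mathcal N_n(\kappa)=\#\{z\in\{0,\dots,n-1\}^p:\partial z=\kappa\},\qquad v_n=\frac{\mathcal N_n(0)}{n^g}.$$

**Lemma A.1.** *With constants depending only on $p$,*
$$\mathcal N_n(\kappa)=\mathcal N_n(0)-n^{g-1}\sum_Sw_S(0)R_S(\kappa)+O\big(|\kappa|_1^2\,n^{g-2}\big). \tag{15}$$
*Moreover, writing $v=v(\omega)$,*
$$g\,v=\sum_Sw_S(0),\qquad v_n=v+O(n^{-2}),\qquad |v_n-v|\le 4p^2/n. \tag{16}$$

*Proof:* As $\mathcal N_n\le n^g$, we may assume $0<|\kappa|_1<n/4$ in (15). After subtracting $b$, the number $\mathcal N_n(\kappa)$ counts the $z\in Z$ with

$$\alpha_S\le z_S\le n-1-\alpha'_S\ \text{ for all }S,\qquad \alpha_S=-\min_Sb,\quad\alpha'_S=\max_Sb .$$

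Move these bounds one unit at a time, starting from $\alpha=\alpha'=0$. Raising $\alpha_S$ removes the points of one slice $z_S=\text{const}$, and lowering it adds them. Translate that slice by a multiple of $\mathbf 1$ to $z_S=0$. The other constraints are then within $2|\kappa|_1$ of their original positions. Their forms are nonconstant on the slice, so each unit shift changes the count by $O(n^{g-2})$. By (11), the slice has $n^{g-1}w_S(0)+O(|\kappa|_1n^{g-2})$ points.

The symmetry $z\mapsto(n-1)\mathbf 1-z$ gives the same count for the upper bounds. Adding the $O(|\kappa|_1)$ steps proves (15).

The same argument with $\alpha=0$ and $\alpha'=1$ gives $\mathcal N_n(0)-\mathcal N_{n-1}(0)=n^{g-1}\sum_Sw_S(0)+O(n^{g-2})$. Summing over $n$ proves the first claim in (16).

The polytope has integer vertices, by total unimodularity, so $\mathcal N_n(0)$ is a polynomial in $n$. Its $(n+1)$-th dilate has exactly $\mathcal N_n(0)$ interior lattice points. Ehrhart–Macdonald reciprocity [18] states that the lattice-point polynomial at $-t$ is $(-1)^g$ times the interior count at $t$. It gives $\mathcal N_{-n}(0)=(-1)^g\mathcal N_n(0)$, and the second claim follows.

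Finally, rounding the free coordinates down changes each tree form by at most $p$. So $|\mathcal N_n(0)-n^gv|$ is at most the volume of the points of $[0,n)^g$ at which some tree form lies within $p+1$ of $0$ or $n$. That volume is at most $4(k-1)(p+1)n^{g-1}\le4p^2n^{g-1}$. ∎

## Appendix B. Proof of Proposition V.1

We use repeatedly that, for Hermitian $H$,

$$\|[X,\phi(H)]\|\le\operatorname{Lip}(\phi)\,\|[X,H]\|, \tag{17}$$

where the Lipschitz constant is taken on the spectrum. This is immediate in an eigenbasis of $H$.

*Step 1: reduction to second differences.* Let $\Phi=\operatorname{Tr}\phi(W)$. Apply (5) along the path $t\mapsto\sigma\wedge t$ and along the constant intensities $t$. Since $\mathbb E_t\nabla_x\Phi$ does not depend on $x$,

$$D_n(\sigma;\phi)=\int_0^M\int_{\sigma(x)>t}(\mathbb E_{\sigma\wedge t}-\mathbb E_t)\nabla_x\Phi\,dx\,dt .$$

Apply (5) again, along $\sigma_{t,\theta}=\sigma\wedge t+\theta(t-\sigma)_+$:

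$$D_n(\sigma;\phi)=-N\int_0^M\!\!\int_0^1\!\!\iint 1_{\sigma(x)>t}\,(t-\sigma(y))_+\,\mathbb E_{\sigma_{t,\theta}}\nabla_x\nabla_y\Phi\;dx\,dy\,d\theta\,dt .$$

With $a_t=\sqrt{(t-\sigma)_+}$, the weight in this integral is at most $(a_t(x)-a_t(y))^2$. If $\delta=|\sigma(x)-\sigma(y)|$, then

$$\int_0^M(a_t(x)-a_t(y))^2dt\le\delta^2\big(\tfrac12+\log(M/\delta)\big)\le C\delta^{3/2}.$$

For a bounded real function $a$, define the seminorm

$$\|X\|_a^2=N^2\iint(a(x)-a(y))^2\,|u_x^*Xu_y|^2\,dx\,dy .$$

To prove (a) and (b), it now suffices to show, for every intensity bounded by $M$, that

$$N^2\iint(a(x)-a(y))^2\,\mathbb E|\nabla_x\nabla_y\Phi|\,dx\,dy\le c_\phi\,\|I\|_a^2, \tag{18}$$

with $c_\phi=C|s|^2(1+|s|)^6$ and $c_\phi=C^pp!$ respectively.

*Step 2: a commutator bound.* Put $Q=N\int a(x)u_xu_x^*\,dx$ and $e_x=(a(x)-Q)u_x$. By (1),

$$N\int\|e_x\|^2dx=N\int a^2-\operatorname{Tr}Q^2=\tfrac12\|I\|_a^2 .$$

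The identity $(a(x)-a(y))u_x^*Xu_y=e_x^*Xu_y-u_x^*Xe_y+u_x^*[Q,X]u_y$ gives

$$\|X\|_a^2\le3N\int\big(\|X^*e_x\|^2+\|Xe_x\|^2\big)dx+3\|[Q,X]\|^2. \tag{19}$$

Next, $[Q,W]=\sum_q(u_{x_q}e_{x_q}^*-e_{x_q}u_{x_q}^*)$. The sum $\sum_qe_{x_q}u_{x_q}^*$ has total variance at most $MN\int\|e_x\|^2$. By Bessel's inequality, its mean has squared norm at most $M^2N\int\|e_x\|^2$. Hence

$$\mathbb E\|[Q,W]\|^2\le C\|I\|_a^2. \tag{20}$$

Below, $W'=W+\alpha u_xu_x^*+\alpha'u_yu_y^*$. Then $\nabla_x\nabla_y\Phi$ is the integral of $\partial_\alpha\partial_{\alpha'}\operatorname{Tr}\phi(W')$ over $(\alpha,\alpha')\in[0,1]^2$.

*Step 3: proof of (a).* We have

$$\partial_\alpha\partial_{\alpha'}\operatorname{Tr}e^{-sW'}=s^2\int_0^1\big(u_x^*e^{-\tau sW'}u_y\big)\big(u_y^*e^{-(1-\tau)sW'}u_x\big)\,d\tau .$$

Let $H\ge0$, $\|u\|=1$ and $0\le\alpha\le1$. The semigroups are contractions, so Duhamel's formula gives, for any vector $w$,

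$$\big\|u^*e^{-\tau s(H+\alpha uu^*)}w\big\|_{L^2(0,1)}\le(1+|s|)\,\big\|u^*e^{-\tau sH}w\big\|_{L^2(0,1)}. \tag{21}$$

The norms are in $\tau$, and the same bound holds with $u$ on the right. Removing the two rank-one terms in turn, we get

$$|\nabla_x\nabla_y\Phi|\le|s|^2(1+|s|)^4\int_0^1\big(|u_x^*e^{-\tau sW}u_y|^2+|u_y^*e^{-\tau sW}u_x|^2\big)d\tau. \tag{22}$$

By (17), (19) and (20), $\mathbb E\|e^{-\tau sW}\|_a^2\le C(1+|s|)^2\|I\|_a^2$. This proves (18) for the exponential.

*Step 4: proof of (b).* Let $Y$ be a vector whose entries are polynomials of degree at most $j$ in the entries of $W$. By the Mecke formula, (1) and (6),

$$\mathbb E\,Y^*WY=N\int\sigma(x)\,\mathbb E|u_x^*(Y+\nabla_xY)|^2dx\le2(M+j)\,\mathbb E\|Y\|^2 .$$

Apply the Cauchy–Schwarz inequality for this positive form to $Y$ and $WY$. It gives

$$(\mathbb E\|WY\|^2)^{1/2}\le2(M+j+1)\,(\mathbb E\|Y\|^2)^{1/2}. \tag{23}$$

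While the degree is at most $p$, each multiplication by $W$ thus costs a factor of at most $Cp$.

For $\lambda,\lambda'\ge0$ we have $|\lambda^l-\lambda'^l|\le\frac l2(\lambda^{l-1}+\lambda'^{l-1})|\lambda-\lambda'|$. Hence $\|[Q,W^l]\|\le l\,\|W^{l-1}[Q,W]\|$. With (19), (20) and (23), this yields

$$(\mathbb E\|W^l\|_a^2)^{1/2}\le(Cp)^l\|I\|_a\qquad(0\le l\le p). \tag{24}$$

Now

$$\partial_\alpha\partial_{\alpha'}\operatorname{Tr}W'^p=p\sum_{i=0}^{p-2}(u_x^*W'^iu_y)(u_y^*W'^{\,p-2-i}u_x).$$

Expand $u_x^*W'^iu_y$ into $3^i$ terms. Each is a product of scalars $u^*W^lu'$ with $u,u'\in\{u_x,u_y\}$, and contains at least one factor $u_x^*W^lu_y$. By (23), the other factors cost at most $(Cp)^{i-l}$ in mean square norm. Minkowski's inequality and (24) therefore give

$$\Big(N^2\iint(a(x)-a(y))^2\,\mathbb E|u_x^*W'^iu_y|^2dx\,dy\Big)^{1/2}\le(3Cp)^i\|I\|_a .$$

By Cauchy–Schwarz, (18) holds with $c_\phi=p^2(3Cp)^{p-2}$. This is at most $C^pp!$ after enlarging $C$.

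*Step 5: proof of (c).* We may assume $\phi(0)=0$. Let $n'>n$, and take one Poisson process of intensity $r$ in $\mathbb R^d$. Let $X$ and $X'$ be its points in $n\mathcal H$ and $n'\mathcal H$. Up to diagonal unitary conjugation, the Gram matrix of the system of size $n$ is

$$K_{xy}=\prod_jk_n(x_j-y_j)\quad(x,y\in X),\qquad k_n(t)=\frac{\sin\pi t}{n\sin(\pi t/n)} .$$

Define $K'$ on $X'$ in the same way, using $k_{n'}$.

Fix a smooth real $\chi_0$ supported in $(-\frac14,\frac14)^d$ with $\int\chi_0^2=1$. Put $\chi_x=\chi_0(x/n)$, and regard $\chi$ as a diagonal map from $\ell^2(X)$ to $\ell^2(X')$. Translation invariance on each torus gives

$$N\big(F_{n'}(r;\phi)-F_n(r;\phi)\big)=\mathbb E\big[\operatorname{Tr}\chi\chi^*\phi(K')-\operatorname{Tr}\chi^*\chi\,\phi(K)\big].$$

In terms of the spectral projections of $K$ and $K'$, the bracket is $\sum_{\lambda,\lambda'}(\phi(\lambda')-\phi(\lambda))\|P'_{\lambda'}\chi P_\lambda\|^2$. Put $Y=K'\chi-\chi K$. By Taylor's formula, the bracket differs from

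$$T=\tfrac12\operatorname{Tr}\phi'(K)(\chi^*Y+Y^*\chi)$$

by at most $\frac12\|\phi''\|_\infty\|Y\|^2$.

Let $\Delta_{xy}^2=\sum_j|e^{2\pi ix_j/n}-e^{2\pi iy_j/n}|^2$ and $\Sigma=\sum_{x,y\in X}\Delta_{xy}^2K_{xy}^2$. Direct integration gives $\mathbb E\Sigma\le CN/n$. For $|t|\le n/2$ we have $k_{n'}(t)=k_n(t)(1+O(t^2/n^2))$. Therefore

$$(\chi^*Y+Y^*\chi)_{xy}=2\chi_x\chi_y(K'_{xy}-K_{xy})-(\chi_x-\chi_y)^2K_{xy}=O\big(\Delta_{xy}^2|K_{xy}|\big).$$

Applying (17) to the diagonal matrices $e^{2\pi ix_j/n}$ gives $\sum\Delta_{xy}^2\,\phi'(K)_{xy}^2\le\|\phi''\|_\infty^2\Sigma$. By Cauchy–Schwarz, $|T|\le C\|\phi''\|_\infty\Sigma$.

It remains to bound $\|Y\|$. If $\chi_x\ne0$, then $Y_{xy}=O(\Delta_{xy}|K_{xy}|)$. If $\chi_x=0$, then $Y_{xy}=K'_{xy}(\chi_y-\chi_x)$. These latter entries contribute to $\mathbb E\|Y\|^2$ at most

$$CN\int_{|t|\le n'/2}\min(1,t^2/n^2)\,k_{n'}(t)^2\,dt\le CN/n .$$

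Thus $|F_{n'}-F_n|\le C\|\phi''\|_\infty/n$. Letting $n'\to\infty$ proves (c). ∎

## Appendix C. Proof of Theorem V.1

By (10) and (16), $F_n(r;\lambda^p)=\sum_\omega r^kv_n^d$ is within $O(n^{-2})$ of its limit. It is therefore enough to find the limit of $D_n(\rho;\lambda^p)/\varepsilon_n$. Constants in this appendix may depend on $p$ and on the density.

*Step 1: reduction to lines.* Place block $B$ at $x+y_B$, with $y_{[1]}=0$. Let $y^j$ collect the $j$-th coordinates of the $y_B$. The Mecke formula gives

$$D_n(\rho;\lambda^p)=\sum_{\omega:\,k\ge2}\int\big(\Psi_\rho(y)-\Psi_\rho(0)\big)\prod_{j=1}^d\Lambda_n(y^j)\,dy,$$

where

$$\Psi_\rho(y)=\int\prod_B\rho(x+y_B)\,dx,\qquad \Lambda_n(t)=n^{k-1}\prod_{i=1}^p\Big(\frac1n\sum_{\ell=0}^{n-1}e^{2\pi \mathrm i\ell(t_{[i]}-t_{[i+1]})}\Big).$$

Note that $\int\Lambda_n=v_n$. With distances taken on the torus, we claim that

$$\int|\Lambda_n(t)|\,|t|^\theta\,dt\le C_\theta\,n^{-\theta}\qquad(0\le\theta<1). \tag{25}$$

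Give edge $i$ the weight $U_i=1+n|t_{[i]}-t_{[i+1]}|$. Its factor in $\Lambda_n$ has modulus at most $2/U_i$. Take a minimal spanning tree, and let $U$ be its largest weight, so that $n|t|\le CU$. The closed walk crosses the cut defined by the heaviest tree edge at least twice. By minimality, some edge outside the tree has weight at least $U$. Hence

$$|\Lambda_n(t)|\,(n|t|)^\theta\le C\prod_{i\in\text{tree}}n\,U_i^{-1-(1-\theta)/(k-1)} .$$

Integrating in the differences along the tree, and summing over trees, proves (25).

Let $\Psi^j(y)$ be $\Psi_\rho(y)$ with $y^i$ set to zero for all $i\ne j$. By telescoping, $\Psi_\rho(y)-\Psi_\rho(0)-\sum_j(\Psi^j(y)-\Psi_\rho(0))$ is a sum of mixed second differences in pairs $(y^i,y^j)$ with $i\ne j$.

- In Case J, $\Psi_\rho$ is Lipschitz. Each such difference is $O(\min(|y^i|,|y^j|))=O(|y^i|^{1/2}|y^j|^{1/2})$, and contributes $O(1/n)$ by (25).
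- In Case L, $\Psi_\rho$ has bounded second derivatives: if both derivatives fall on one factor, integrate by parts once. Each difference is $O(|y^i|^{3/4}|y^j|^{3/4})$, and contributes $O(n^{-3/2})$.

Regard a function of one variable as an intensity on $\mathcal H$ that depends on one coordinate. We have shown that

$$D_n(\rho;\lambda^p)=\sum_j\int D_n(\rho_{j,x'};\lambda^p)\,dx'+o(\varepsilon_n). \tag{26}$$

By Proposition V.1(b) and (9), the integrand divided by $\varepsilon_n$ has an integrable bound independent of $n$. We may therefore pass to the limit line by line.

*Step 2: a Lipschitz function of one variable.* For such a function $a$, with $0\le a\le M$, formula (10) gives

$$D_n(a;\lambda^p)=\sum_\omega v_n^{d-1}\,n^{-g}\sum_{\sum_B\kappa_B=0}\big(\mathcal N_n(\kappa)-\mathcal N_n(0)\big)\prod_B\hat a(\kappa_B).$$

Insert (15), and replace $v_n$ by $v$ using (16). Since $\sum_B\kappa_B^2=-\sum_{B\ne B'}\kappa_B\kappa_{B'}$, Cauchy–Schwarz bounds the total error in $nD_n$ by

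$$\mathrm{err}(a)=\frac Cn\,(1+\|a'\|_2^2)\,(1+\|\hat a\|_1)^p .$$

A class $S$ with $h$ edges cuts the cycle into $h$ arcs, which contain $k_1,\dots,k_h$ blocks. By (14), $R_S(\kappa)$ is the range of the partial sums of the totals of $\kappa$ over these arcs. Put $\mathbf w_S(\xi)=w_S(0)\prod_{j<d}w_S(\xi_j)$, whose integral is $w_S(0)v^{d-1}$. The main term of $nD_n(a;\lambda^p)$ is then

$$-\sum_\omega\sum_S\mathcal K(a^{k_1},\dots,a^{k_h})\int\mathbf w_S(\xi)\,d\xi. \tag{27}$$

Write the sum over classes as a sum over edges, each with weight $1/h$, and rotate the chosen edge to position $0$. Then $\sum_\omega\sum_S$ becomes $p\sum_\omega\frac1h$, where $S$ is now the class of edge $0$.

Call a partition *indecomposable* if no proper initial interval is a union of blocks. The class of edge $0$ splits $\omega$ uniquely into a sequence $\omega_1,\dots,\omega_h$ of indecomposable partitions, and every sequence occurs. Once $z_0$ is fixed, the constraints on the pieces decouple, so $w_\omega=\prod_iw_{\omega_i}$. Define

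$$A_\xi(r)=\sum_{p\ge1}\ \sum_{\omega\text{ indecomposable}}(-\gamma)^p\,r^k\,\mathbf w_\omega(\xi).$$

By (12), $\sum_p(-\gamma)^pm_p(r,(0,\xi))=(1-A_\xi(r))^{-1}$. In other words,

$$\tilde\psi_\xi=\log(1-A_\xi). \tag{28}$$

Multiply (27) by $-(-\gamma)^p/p$ and sum formally over $p$. By multilinearity, (4) and (28), the result is

$$\int\sum_{h\ge1}\frac1h\,\mathcal K(A_\xi\circ a,\dots,A_\xi\circ a)\,d\xi=\int\mathfrak q(\tilde\psi_\xi\circ a)\,d\xi .$$

Writing $[\gamma^p]$ for the coefficient of $\gamma^p$, we conclude that

$$-\frac{(-1)^p}{p}\,nD_n(a;\lambda^p)=[\gamma^p]\int\mathfrak q(\tilde\psi_\xi\circ a)\,d\xi+O(\mathrm{err}(a)). \tag{29}$$

In Case L, $\sum_j\int\mathfrak q(h\circ\rho_{j,x'})\,dx'=\mathcal Q(h)$. So (26) and (29) prove the theorem in that case.

*Step 3: a function of one variable with bounded variation.* Put $L=\lfloor n/\log^pn\rfloor$. Let $a_L$ be the convolution of $a$ with a Jackson kernel of degree at most $L$. That kernel is a probability density with first absolute moment $O(1/L)$. Hence

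$$0\le a_L\le M,\qquad\mathrm{TV}(a_L)\le\mathrm{TV}(a),\qquad\|a-a_L\|_1\le C/L,\qquad|\hat a_L(\kappa)|\le C/|\kappa| .$$

It follows that $\|\hat a_L\|_1\le C\log n$ and $\|a_L'\|_2^2\le CL$, so $\mathrm{err}(a_L)=O(1)$.

Replacing $a$ by $a_L$ changes $\Psi_a(t)-\Psi_a(0)$ by at most $C\min(|t|,1/L)\le C|t|^\theta L^{\theta-1}$. Take $\theta=1-1/(2p)$ in (25). The change in $nD_n$ is then $O((n/L)^{1-\theta})=O(\sqrt{\log n})$.

By polarization, the main term of (29) for $a_L$ is a fixed finite linear combination of values $\mathfrak q(P\circ a_L)$, with $P$ a real polynomial. The function $P\circ a_L$ has degree at most $CL$, and $\|P\circ a_L-P\circ a\|_2^2\le C/L$. Thus

$$\mathfrak q(P\circ a_L)^{1/2}=\Big(\frac12\sum_{|\kappa|\le CL}|\kappa|\,\big|\widehat{P\circ a}(\kappa)\big|^2\Big)^{1/2}+O(1).$$

Wiener's lemma [19] states that the Cesàro mean of the squared moduli of the Fourier coefficients of a real finite measure tends to the sum of its squared atoms. Apply it to the derivative of $P\circ a$ and sum by parts. As $\log L\sim\log n$,

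$$\frac{\mathfrak q(P\circ a_L)}{\log n}\to\frac1{4\pi^2}\sum_{\text{jumps}}\big(P(a^+)-P(a^-)\big)^2 .$$

Together with (26) and (7), this proves Case J. ∎

## Appendix D. Proof of Theorems V.2 and V.3

Write $\mathcal LH(\gamma)=\int_0^\infty e^{-s/\gamma}H(s)\,ds$. For $\operatorname{Re}\gamma>0$,

$$\log(1+\gamma\lambda)=\mathcal L\Big[\frac{1-e^{-s\lambda}}{s}\Big],\qquad \frac1{1+\gamma\lambda}=\frac1\gamma\,\mathcal L[e^{-s\lambda}]. \tag{30}$$

In Steps 1 and 2, $m$ is Poisson with mean $N/\beta$.

*Step 1: the limit exists.* By Theorem V.1 and Proposition V.1(b), the entire functions $D_n(\rho;e^{-s\lambda})/\varepsilon_n$ converge near $s=0$ to

$$\Delta(s)=\sum_{p\ge1}\frac{(-s)^p}{p!}\,\delta_p .$$

By Proposition V.1(a) and Vitali's theorem, they also converge on $\operatorname{Re}s>0$, to an analytic continuation of $\Delta$.

Next consider $n\big(F_n(r;e^{-s\lambda})-\int e^{-s\lambda}d\mu_r\big)$ for $s\ge0$. It tends to zero uniformly in $r\le M$, by (16), (13) and dominated convergence of its Taylor series. It is bounded by $Cs^2$, by Proposition V.1(c).

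Dominated convergence in (30) now gives

$$\frac{\mathcal I^{(n)}-\mathcal I_\infty}{\varepsilon_n}\to\Gamma_0(\gamma):=\mathcal L\Big[-\frac{\Delta(s)}{s}\Big],$$

locally uniformly in $\operatorname{Re}\gamma>0$. The derivatives converge too, so $(\mathrm{MSE}^{(n)}-\mathrm{MSE}_\infty)/\varepsilon_n\to-\gamma\Gamma_0'(\gamma)$.

*Step 2: $\Gamma_0=\Gamma$.* Let $L_r(s)=\int e^{-s\lambda}d\mu_{r,\zeta}$. By (12) and (13), it is entire in $(r,s)$, with local bounds uniform in $\zeta$. Duhamel's formula gives

$$\nabla_x(e^{-sW})_{\ell\ell}=-s\int_0^1\big(e^{-\tau s(W+u_xu_x^*)}u_x\big)_\ell\,\big(u_x^*e^{-(1-\tau)sW}\big)_\ell\,d\tau .$$

Use (5), Cauchy–Schwarz, (21) and (1), and let $n\to\infty$. This yields

$$|\partial_rL_r(s)|\le|s|(1+|s|)\qquad(r\ge0,\ \operatorname{Re}s\ge0). \tag{31}$$

Now take $\zeta=(0,\xi)$ and $H_r=-L_r'$, so that $e^{-\psi_\xi}=1-\mathcal LH_r$. For $s\ge0$ and $0\le r\le M$ we have $0\le H_r(s)\le M$. We also have $|\partial_rH_r(s)|\le C(1+s)^2$, by (31) and Cauchy's estimate for $s\ge1$, and by the local bounds for $s\le1$.

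Let $*$ denote convolution along the segment $[0,s]$, and put $B_r=\sum_{h\ge1}H_r^{*h}/h$. An $h$-fold convolution gains the factor $|s|^{h-1}/(h-1)!$. Hence $B_r(s)$ is entire in $(r,s)$, and

$$|B_r(s)|+|\partial_rB_r(s)|\le Ce^{Cs}\quad(s\ge0),\qquad \psi_\xi(r,\gamma)=\mathcal LB_r(\gamma)\quad(0<\gamma<1/C).$$

By (3), the function

$$\Theta=\iint(B_r-B_{r'})*(B_r-B_{r'})\,d\Pi\,d\xi$$

is entire, grows at most exponentially on $[0,\infty)$, and satisfies $\mathcal L\Theta=\Gamma$ for small $\gamma>0$.

The Borel map $\gamma^p\mapsto s^{p-1}/(p-1)!$ turns products of formal series into convolutions. It sends $\tilde\psi_\xi$ to the Taylor series of $B_r$. It therefore sends the right side of (8) to the Taylor series of $\Theta$, while it sends the left side to that of $-\Delta(s)/s$. By analytic continuation, $\Theta(s)=-\Delta(s)/s$ for all $s>0$. So $\Gamma=\Gamma_0$ for small $\gamma>0$.

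Finally, $\Gamma$ is holomorphic on $\operatorname{Re}\gamma>0$. Indeed, let $G_r=\int(1+\gamma\lambda)^{-1}d\mu_{r,\zeta}$. Half of the mass of $\mu_{r,\zeta}$ lies in $[0,2M]$, so $\operatorname{Re}G_r$ is bounded away from zero, locally uniformly in $\gamma$. By (30) and (31), $G_r$ is Lipschitz in $r$, and hence so is $\log G_r$. Holomorphy follows from (3). Thus $\Gamma=\Gamma_0$ for all $\gamma>0$.

*Step 3: other laws of $m$.* Let $\Phi_j$ be the mean of $\operatorname{Tr}e^{-sW}$ with exactly $j$ samples, where $s\ge0$. Its first differences in $j$ are at most $s$ in modulus. By (22) and (1), its second differences are at most $2\|f\|_\infty^2s^2(1+s)^4/N$ in modulus.

Expand around $j_0=\lfloor N/\beta\rfloor$ and use (2). This gives $|\mathbb E\Phi_m-\Phi_{j_0}|\le Cs(1+s)^5$. By (30), changing the law of $m$ within (2) changes $\mathrm{MSE}^{(n)}$ and $\mathcal I^{(n)}$ by $O(n^{-d})$. This is $o(\varepsilon_n)$, except in Case L with $d=1$. Theorem V.2 follows. ∎

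*Step 4: proof of Theorem V.3.* The formal series of $\mathcal C$ is $-\sum_p\frac{(-\gamma)^p}{p}\sum_\omega r^kv^d$. The operator $1-r\partial_r+\gamma\partial_\gamma$ multiplies each term by $1-k+p=g$. By (16), $g\,v^d=\sum_S\int\mathbf w_S\,d\xi$. The rotation used after (27) turns the resulting series into

$$-\int\sum_{h\ge1}\frac{A_\xi^h}{h}\,d\xi=\int\tilde\psi_\xi\,d\xi .$$

Since $\gamma\partial_\gamma\mathcal C=1-\eta$, the identity holds formally.

Let $\bar L_r$ be the Laplace transform of $\mu_r$, which also satisfies (31). For small $\gamma$, the two sides of the identity are the $\mathcal L$-transforms of the entire functions

$$\int B_r\,d\xi\qquad\text{and}\qquad\frac{1-\bar L_r+r\,\partial_r\bar L_r}{s}-\bar L_r' .$$

These have the same Taylor series, so they are equal. Both sides of the identity are analytic in $\gamma>0$, which completes the proof. ∎

## Appendix E. Proof of the Corollaries

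*Corollary V.1.* Let $\lambda$ have law $\mu_{r,(0,\xi)}$. Its mean is $r$ and its variance is positive, so Jensen's inequality gives the strict upper bound. The lower bound follows from Cauchy–Schwarz:

$$1-e^{-\psi_\xi}=\mathbb E\frac{\gamma\lambda}{1+\gamma\lambda}\ge\frac{\gamma r^2}{\mathbb E[\lambda(1+\gamma\lambda)]}=\frac{\gamma r}{1+\gamma+\gamma r}.$$

Only the one-block partition contributes to the term of (12) that is linear in $r$, so $\partial_rL_r(s)=e^{-s}-1$ at $r=0$. By (30) and (31), $\partial_r\psi_\xi(0,\gamma)=\gamma/(1+\gamma)$. ∎

*Corollary V.2.* Moving one sample changes $\operatorname{Tr}(I+\gamma W)^{-1}$ by at most $1$. By the Efron–Stein inequality, the normalized trace has standard deviation $O(n^{-d/2})$. This is $o(\log n/n)$ for $d\ge2$, and Theorem V.2 gives the mean. ∎

*Corollary VI.1.* The density $\rho$ jumps between $0$ and $r$, and $\psi_\xi(0,\gamma)=0$. Hence $\Gamma=\frac{P_1}{4\pi^2}\int\psi_\xi(r,\gamma)^2d\xi$. Since $\mu_{r,(0,\xi)}$ has positive mean, both $\psi_\xi$ and $\partial_\gamma\psi_\xi$ are positive. ∎
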